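# Accurate, admissible Pauli tomography under squared error is NP-hard at high precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrie and Blume-Kohout showed that maximum likelihood tomography is inadmissible: another estimator is at least as good at every state and better at some. We ask whether a polynomial-time algorithm can remove this defect. We consider measurements of Pauli observables in dimension $d=2^n$, and estimators with polynomial sample complexity. We prove that *every* such estimator that is admissible for mean squared error is NP-hard to evaluate to $\mathrm{poly}(d)$ bits. The same holds for relative entropy when the risk is finite. So unless P = NP, any such estimator that can be evaluated to $b$ bits in time polynomial in $b$, $d$ and the sample size is inadmissible for mean squared error in infinitely many dimensions, whether or not it reports pure states. For randomly chosen observables and mean squared error $\mathrm{poly}(d)/N$ from $N$ samples, hardness also holds on average, over data drawn from an explicit pure state. High precision is essential, since one accurate admissible estimator can be approximated to inverse-polynomial precision by sampling.

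---

**Introduction:** An estimator is *inadmissible* if some rival never has larger expected loss and sometimes has smaller. Ferrie and Blume-Kohout [1] proved that maximum likelihood estimation (MLE) of quantum states [2] is inadmissible, along with constrained least squares [3] and compressed sensing. Their argument uses the fact that these estimators sometimes report pure states. They also showed, in qubit examples, that moving pure estimates slightly inward lowers the risk.

This suggests a program. Start from MLE, replace it by something better, and continue until nothing better exists. The end product would be an admissible estimator at least as accurate as MLE. How far can this program go while keeping MLE's main practical advantage, which is that it can be computed?

We show that for Pauli measurements and mean squared error it cannot be completed, unless P = NP. Any admissible estimator with polynomial sample complexity, evaluated to polynomially many bits, can be used to find cliques in graphs. The result of [1] is unconditional and applies in fixed dimension. Ours is conditional and concerns growing dimension, but it assumes nothing about the form of the estimator or the rank of its estimates.

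Two earlier hardness results are close to ours. Suess, Rudnicki, Maciel and Gross [4] showed that positivity makes certain optimal error *regions* NP-hard to compute, in a Gaussian model. Meiburg [5] showed that the Bayesian mean is NP-hard to compute for the uniform prior on *pure* states, with measurement outcomes tailored to the problem instance. Neither result excludes a well-chosen prior whose posterior mean is easy, as the Dirichlet prior's is for a classical die. To say something about admissibility we must treat all accurate priors at once, including log-concave ones and ones that depend on the sample size. Our reduction therefore knows nothing about the prior.

**Background:** Let $\rho$ be a state of $n$ qubits, and $d=2^n$. An outcome $k=(P,\pm)$ consists of a non-identity Pauli operator and a sign, so there are $K=2(d^2-1)$ outcomes. We consider two experiments.

1. In the *fixed design*, each $P$ is a separate setting and is measured $N$ times. The probabilities are $p_{P,\pm}(\rho)=(1\pm\operatorname{Tr}P\rho)/2$. For $n=1$ this is the qubit example of [1].
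2. In the *random design*, each of $N$ copies is measured with a uniformly random $P$. We regard this as one setting, with $p_{P,\pm}(\rho)=(1\pm\operatorname{Tr}P\rho)/K$.

A dataset $D=(D_k)$ is a vector of counts that sum to $N$ in each setting. Its probability $\Pr(D|\rho)$ is a combinatorial factor times $p(\rho)^D=\prod_kp_k(\rho)^{D_k}$. A vector in $\mathbb R^K$ is *balanced* if its entries sum to zero in each setting. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the maximum and $\ell_1$ norms of vectors, and $\|\cdot\|_2$ for the Hilbert-Schmidt norm of matrices.

An estimator $\hat\rho$ maps datasets to states. Its risk at $\rho$ is $\sum_D\Pr(D|\rho)L(\rho,\hat\rho(D))$, where the loss $L$ is the squared error $\|\rho-\hat\rho\|_2^2$ or the relative entropy $\operatorname{Tr}\rho(\log\rho-\log\hat\rho)$. Below, *admissible* means either admissible for squared error, or admissible for relative entropy with finite risk at every state.

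Consider a family of estimators, one for each $n$ and $N$. It is *accurate* if, for some constants $a,\alpha>0$,

$$
\max_\rho\ \sum_D\Pr(D|\rho)\,\|\hat\rho(D)-\rho\|_2^2\le d^aN^{-\alpha}. \tag{1}
$$

This just asks for polynomial sample complexity. MLE satisfies it with $\alpha=1$ (see the Examples), and hence so does anything that dominates MLE in mean squared error.

To *evaluate* the family is to output a matrix within $2^{-b}$ of $\hat\rho(D)$, given $b$ and a dataset in which every outcome occurs. The family is *efficient* if this can be done in time polynomial in $d$, $N$ and $b$. Time exponential in the number of qubits is thus allowed.

**Main result:** Accuracy, admissibility and efficiency are incompatible, unless P = NP.

**Theorem 1.** *Fix either design and an accurate family of estimators. Let $j$ be any sufficiently large integer, depending only on $a$ and $\alpha$. If the estimators with $N=d^j$ are admissible for all large $n$, then evaluating them is NP-hard under polynomial-time Turing reductions, with $d$, $N$ and $b$ written in unary.*

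*Remark:* So if P ≠ NP, an efficient accurate family is inadmissible for mean squared error at $N=d^j$ for infinitely many $n$. In particular, no efficient family is admissible and dominates MLE for that loss.

The second theorem says that the hard datasets are ones an experiment can actually produce.

**Theorem 2.** *Take the random design and an accurate family with $\alpha=1$. Let $\psi_n$ be the uniform superposition of the $n+1$ bit strings of Hamming weight at most one. There is an integer $j$, depending only on $a$, with the following property. Suppose the estimators with $N=d^j$ are admissible for all large $n$. Suppose also that a randomized algorithm, given any $\gamma>0$, evaluates them in time $\mathrm{poly}(d,b,1/\gamma)$ with failure probability at most $\gamma$ when $D$ is drawn from $\Pr(D|\psi_n)$. Then NP ⊆ BPP.*

Here is the plan. An admissible estimator is arbitrarily close to a posterior mean (Lemma 1). Posterior means at neighboring datasets determine posterior averages of monomials $p^t$. A signed sum of a few monomials can encode a clique problem (Lemma 2). Finally, accuracy controls the unknown posterior well enough for the answer to be read off (Lemmas 3–5).

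The first lemma is a form of Wald's complete class theorem [6,7], combined with the optimality of the posterior mean [8]. Both are also used in [1]. We prove the version we need.

**Lemma 1.** *If $\hat\rho$ is admissible and $\gamma>0$, there is a prior on finitely many full-rank states whose posterior mean $\bar\rho$ satisfies $\|\bar\rho(D)-\hat\rho(D)\|_2<\gamma$ for all $D$.*

*Proof.* Consider tuples $(X_D)$ of Hermitian matrices, indexed by datasets. Let $\mathcal C$ be the convex cone generated by the tuples $(\Pr(D|\rho)\rho)_D$ with $\rho$ of full rank. Let $\mathcal O$ be the product of the open convex cones

$$
\mathcal O_D=\{X:\|X-(\operatorname{Tr}X)\hat\rho(D)\|_2<\gamma\operatorname{Tr}X\}.
$$

A point of $\mathcal C\cap\mathcal O$ gives the required prior. If there is none, some nonzero functional $\sum_D\operatorname{Tr}M_DX_D$ is nonnegative on $\mathcal C$ and nonpositive on $\mathcal O$. By continuity, $\sum_D\Pr(D|\rho)\operatorname{Tr}M_D\rho\ge0$ for every state $\rho$. Each $M_D$ is nonpositive on $\mathcal O_D$, which is a neighborhood of $\hat\rho(D)$. So $\operatorname{Tr}M_D\hat\rho(D)<0$ whenever $M_D\neq0$.

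For squared error, let $\hat\rho_s(D)$ be the state nearest to $\hat\rho(D)+sM_D$. For relative entropy, finite risk implies that $\hat\rho(D)$ has full rank, and we let $\hat\rho_s(D)\propto\exp(\log\hat\rho(D)+2sM_D)$. In both cases

$$
L(\rho,\hat\rho_s(D))\le L(\rho,\hat\rho(D))-2s\operatorname{Tr}M_D\rho+\big[2s\operatorname{Tr}M_D\hat\rho(D)+O(s^2)\big].
$$

The bracket does not depend on $\rho$. It vanishes if $M_D=0$, and otherwise is negative for small $s>0$. Averaging over $D$ shows that $\hat\rho_s$ is never worse than $\hat\rho$, and is strictly better at full-rank states. This contradicts admissibility. ∎

Next we encode the clique problem. Given a reference state $\psi$, we describe other states by the coordinates

$$
y_k(\rho)=\log\frac{p_k(\rho)}{p_k(\psi)}.
$$

Set $\kappa=1$ for the random design and $\kappa=2$ for the fixed design. The idea that a local optimality test at a boundary point can be NP-hard goes back to Murty and Kabadi [9].

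**Lemma 2.** *Given a graph on $v$ vertices and an integer $2\le q\le v$, one can compute in polynomial time a dimension $d=2^n$ with $v\le d\le\mathrm{poly}(v)$, a pure state $\psi$ depending only on $n$ and the design, and a function*

$$
T(y)=\sum_{i=1}^{22}a_i\,(e^{c_i\cdot y}-1).
$$

*The $c_i$ are balanced integer vectors. The $a_i$ are rational, as is $p_k(\psi)$ for each $k$ in the support of some $c_i$. For a fixed power $B\ge\max(K,200)$ of $d$, the following hold.*

*(i) $p_k(\psi)\ge2/B$ for all $k$, $\|c_i\|_1\le B$ for all $i$, and $|T(y)|\le e^{B\|y\|}-1$ for all $y$.*

*(ii) If there is no $q$-clique, then $T\le B\|y\|^3$ at every state with $\|y\|\le1/B$.*

*(iii) If there is a $q$-clique, then there is a state $\sigma$ with the following property. For $0<\eta\le1/B$, put $\rho_\eta=(1-\eta)\psi+\eta\sigma$. Then $T\ge\eta^2/B$ at every state with $\|y-y(\rho_\eta)\|\le\eta^\kappa/B$.*

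*In the random design, $\psi$ is the state $\psi_n$ of Theorem 2.*

*Proof.* Choose the least $n$ with $2^n\ge8(v+n+1)^3$. We write $O^*(x)$ for a quantity bounded in absolute value by $x$ times a fixed power of $d$. We assume throughout that $\|y\|$ is below a suitable inverse power of $d$. The power $B$ is chosen last.

*The graph.* Let $A$ be the adjacency matrix on the vertex set $V$. For nonnegative numbers $(u_x)_{x\in V}$ with sum $s$, define

$$
\Phi(u)=\sum_{x,x'\in V}A_{xx'}u_xu_{x'}-\theta s^2,\qquad \theta=1-\frac1q-g,\qquad g=\frac1{2q(q-1)}.
$$

The Motzkin–Straus theorem [10] says that the double sum is at most $(1-1/\omega)s^2$, where $\omega$ is the clique number. So $\Phi\le-gs^2$ if there is no $q$-clique. If $u$ is uniform on a $q$-clique, then $\Phi=gs^2$.

We will label vertices by elements of a *Sidon set* of bit strings, meaning that the sums mod 2 of pairs of distinct elements are all different. A Sidon set can be extended greedily, by adding any string that is not a sum of three of its elements (repetitions allowed). Our choice of $n$ leaves room for this. We will also use the identity

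$$
\sum_S\hat h(S)\Big(\sum_x(-1)^{S\cdot x}u_x\Big)^2=\sum_{x,x'}h(x+x')u_xu_{x'}, \tag{2}
$$

where $h(x)=\sum_S\hat h(S)(-1)^{S\cdot x}$.

*Building blocks.* A *form* is a function $c\cdot y/M$, where $c$ is a balanced integer vector, $M$ is a positive integer, and both have size $O^*(1)$. We will construct a function $Q$ that is a form plus at most five products of two forms. To get $T$, replace each form by $\sinh(c\cdot y)/M$. Then $T=Q+O^*(\|y\|^3)$, and $T$ is a combination of at most 22 exponentials that vanishes at $y=0$. The bound on $|T|$ in (i) follows from $\lambda(e^x-1)\le e^{\lambda x}-1$ for $\lambda\ge1$.

Put $r_P=\operatorname{Tr}P\psi$, $\Delta=\rho-\psi$ and $\Delta_P=\operatorname{Tr}P\Delta$. Both of our reference states will have $|r_P|\le1-1/d$, which gives the bound on $p_k(\psi)$. In either design $y_{P,\pm}=\log[1\pm\Delta_P/(1\pm r_P)]$, so $\Delta_P=O^*(\|y\|)$. Taylor expansion gives

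$$
\lambda_P:=\tfrac12(1-r_P^2)(y_{P,+}-y_{P,-})=\Delta_P+\frac{r_P}{1-r_P^2}\Delta_P^2+O^*(\|y\|^3), \tag{3}
$$

$$
\mu_P:=-(1-r_P^2)\sum_\pm(1\pm r_P)y_{P,\pm}=\Delta_P^2+O^*(\|y\|^3). \tag{4}
$$

Each $\lambda_P$ is balanced in both designs. By substituting $\lambda_P$ for $\Delta_P$, we can add a product of two linear functions of $\Delta$ to $Q$, with error $O^*(\|y\|^3)$. All coefficients below have size and common denominator $O^*(1)$, so the resulting factors are forms.

*Random design.* Let $U$ be the Sidon set of strings of weight at most one, and let $\psi=\psi_n$. A diagonal Pauli operator $Z^S$ has $r_P=1-2|S|/(n+1)$. Every other Pauli operator has $|r_P|\le2/(n+1)$, by the Sidon property. Since $\psi$ is real, $P_*=Y\otimes I\otimes\dots\otimes I$ has $r_{P_*}=0$.

Extend $U$ to a Sidon set $U\cup V$ with $v$ new elements. Define $h(0)=-1$, $h(x+x')=A_{xx'}-1$ for distinct $x,x'\in V$, and $h=0$ elsewhere. Consider

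$$
Q_0=\Big(\sum_{S\ne0}\hat h(S)\mu_{Z^S}+\chi\mu_{P_*}\Big)-\chi\lambda_{P_*}^2,\qquad \chi=-\sum_{S\neq0}\hat h(S)(1-r_{Z^S}^2).
$$

The choice of $\chi$ makes the term in parentheses balanced. Let $u_x=\langle x|\Delta|x\rangle$. Since $\sum_xu_x=0$, Eqs. (3)–(4) show that $Q_0$ equals the right side of Eq. (2), up to $O^*(\|y\|^3)$.

Positivity of $\rho$ gives $u_x\ge0$ for $x\notin U$. Define

$$
s=\sum_{x\in V}u_x,\qquad w=\sum_{x\notin U\cup V}u_x,\qquad \xi=\Big[\sum_{x\in U}\Big(u_x+\frac s{n+1}\Big)^2\Big]^{1/2}.
$$

In Eq. (2), pairs within $V$ contribute $\Phi(u)+(\theta-1)s^2$. Pairs within $U$ contribute $-\xi^2-(s^2+2sw)/(n+1)$. Pairs between $U$ and $V$ contribute nothing, and all remaining pairs contribute $O^*(w(w+s+\xi))$.

Obtain $Q$ by adding $(1-\theta+\frac1{n+1})s^2-\Gamma w^2$ to $Q_0$. Up to $O^*(\|y\|^3)$, $Q$ is then a quadratic form in $\Delta$, equal to

$$
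\Phi(u)-\xi^2-\Gamma w^2+O^*\big(w(w+s+\xi)\big), \tag{5}
$$

where the last term does not depend on $\Gamma$. If there is no clique, then $\Phi\le-gs^2$. Completing squares shows that (5) is then nonpositive when $\Gamma$ is a large enough fixed power of $d$. This proves (ii).

If there is a clique, let $\sigma$ be the uniform mixture of its basis states. At $\rho_\eta$ we have $s=\eta$ and $w=\xi=0$, so (5) equals $g\eta^2$. Moving $y$ by at most $\eta/B$ changes this quadratic form by $O^*(\eta^2/B)$. The cubic error is also $O^*(\eta^2/B)$. This proves (iii) for large enough $B$.

*Fixed design.* Here $\mu_P$ is not balanced, so we use the quadratic term in Eq. (3) instead. Take

$$
|\psi\rangle=\tfrac13\Big[(2|0\rangle+i|1\rangle)\,|0\rangle^{\otimes(n-1)}+2\,|+\rangle|1\rangle|+\rangle^{\otimes(n-2)}\Big].
$$

One amplitude has modulus $2/3$ and all others have modulus at most $1/3$. So for non-diagonal $P$ the vectors $P|\psi\rangle\pm|\psi\rangle$ have length at least $1/3$, and $|r_P|\le17/18$. For diagonal $P$, direct calculation gives $|r_P|\le5/9$.

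Label the basis states of the last $n-1$ qubits by $x$, and call $x$ *flagged* if its first bit is 1. Let $I_x,X_x,Y_x,Z_x$ be the expectations in $\rho$ of $I,X,Y,Z$ on the first qubit, tensored with $|x\rangle\langle x|$. Positivity gives $I_x\ge(X_x^2+Y_x^2+Z_x^2)^{1/2}$. In the state $\psi$, these four numbers are $(5,0,4,3)/9$ for $x=0$, are $(1,1,0,0)\cdot16/(9d)$ for flagged $x$, and vanish otherwise. Hence $r_{Y\otimes Z^S}=4/9$ and $r_{Z\otimes Z^S}=1/3$ for every $S$. All the $r_P$ that we use are multiples of $1/9$.

Choose a Sidon set $\{0\}\cup V$ of $v+1$ unflagged strings. Define a vector $\vec h=(h_X,h_Y,h_Z)$ of Euclidean length at most one by

$$
\vec h(x)=\begin{cases}(0,\tfrac45,\tfrac35)&x=0,\\ (0,0,1)&x\in V,\\ (0,0,\tfrac15(3+A_{x'x''}))&x=x'+x''\text{ for distinct }x',x''\in V,\\ (1,0,0)&x\text{ flagged},\\ (0,0,0)&\text{otherwise.}\end{cases}
$$

Let $G=\sum_x[h_X(x)X+h_Y(x)Y+h_Z(x)Z]\otimes|x\rangle\langle x|$, and expand it as $G=\sum_PG_PP$. The numbers $w_x=I_x-\vec h(x)\cdot(X_x,Y_x,Z_x)$ are nonnegative and vanish at $\psi$. Their sum is therefore $w=-\operatorname{Tr}G\Delta$.

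Expand the form $\sum_PG_P\lambda_P$ using Eqs. (2)–(3). Its linear part is $-w$. The function $h_X$ has only two nonzero Fourier coefficients, so its quadratic terms can be cancelled by two products. The quadratic terms involving $Y_0-\frac49$ can be cancelled by one product, and so can those involving $Z_0-\frac13$. With a fifth product we subtract a multiple of $s^2$, where now $u_x=I_x$ and $s=\sum_{x\in V}u_x$. This leaves

$$
Q=-w+\frac38\Big[\sum_{x,x'\ne0}h_Z(x+x')Z_xZ_{x'}-\frac{3+\theta}5s^2\Big]+\frac{144}{325}\sum_{x\ne0}Y_x^2+O^*(\|y\|^3). \tag{6}
$$

No term couples a flagged string to an unflagged one, because $h_Z$ vanishes on flagged strings.

For flagged $x$ and small $\|y\|$ we have $I_x\le2/d$, so $Y_x^2+Z_x^2\le2I_xw_x\le4w_x/d$. Also $\sum_x|h_Z(x)|\le(v+1)^2$. So the flagged terms in the two sums total at most $4(v+1)^2w/d\le w/2$.

For unflagged $x\ne0$ we have $I_x=O^*(\|y\|)$. If $x\in V$, then $Z_x=u_x-w_x$ and $Y_x^2\le2I_xw_x$. If $x\notin V$, then $\vec h(x)$ has length at most $4/5$, so $|Y_x|,|Z_x|\le I_x\le5w_x$. The unflagged terms and the $s^2$ term thus total $\frac3{40}\Phi(u)+O^*(\|y\|w)$. For small $\|y\|$ we conclude that $Q\le\frac3{40}\Phi(u)+O^*(\|y\|^3)$, which proves (ii).

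If there is a clique, let $\sigma$ be $|0\rangle\langle0|$ tensored with the uniform mixture of its basis states. At $\rho_\eta$ we have $w=0$, and Eq. (6) gives $Q=\frac3{40}g\eta^2+O^*(\eta^3)$. Moving $y$ by at most $\eta^2/B$ changes $Q$ by $O^*(\eta^2/B)$. This proves (iii). ∎

We now turn to the posterior. Fix an integer $R\ge B^7$, and set

$$
\eta=R^{-25},\qquad\epsilon=\eta^\kappa/R^2.
$$

In Lemmas 3–5, $\bar\rho$ is the posterior mean for a prior $\pi$ on finitely many full-rank states, and we assume

$$
N\ge R/\epsilon^2,\qquad\max_\rho\sum_D\Pr(D|\rho)\|\bar\rho(D)-\rho\|_2^2\le2\epsilon^2/R. \tag{7}
$$

Let $\langle\cdot\rangle_D$ denote the posterior average, and let $\mathcal Z(D)=\int p^D\,d\pi$. A *move* takes a dataset $D$ to a dataset $D'=D+e_l-e_k$, where $k$ and $l$ belong to the same setting and $e_k,e_l$ are unit vectors. Both $\mathcal Z(D)\,p_l(\bar\rho(D))$ and $\mathcal Z(D')\,p_k(\bar\rho(D'))$ equal $\mathcal Z(D+e_l)$. Therefore

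$$
\Big\langle\frac{p_l}{p_k}\Big\rangle_D=\frac{\mathcal Z(D')}{\mathcal Z(D)}=\frac{p_l(\bar\rho(D))}{p_k(\bar\rho(D'))}. \tag{8}
$$

This is a multinomial version of Robbins' formula [11].

**Lemma 3.** *Let $\rho$ be a state with all $p_k(\rho)\ge1/(2B)$. There is a dataset $D$ with $\|D/N-p(\rho)\|\le\epsilon$ and $|\langle\log p_k\rangle_D-\log p_k(\rho)|\le\epsilon$ for all $k$.*

*Proof.* Draw $D$ from $\Pr(D|\rho)$. Call it *typical* if $\|D/N-p(\rho)\|\le\epsilon/(4B)$, and *bad* if $\|p(\bar\rho(D))-p(\rho)\|>\epsilon/(4B)$. By Chebyshev's inequality, $D$ is atypical with probability at most $16B^3/R$. Since $\|p(\bar\rho)-p(\rho)\|^2\le B\|\bar\rho-\rho\|_2^2$, it is bad with probability at most $32B^3/R$.

A move from a typical dataset multiplies its probability by $D_kp_l(\rho)/[(D_l+1)p_k(\rho)]\ge1/4$. So the probability that $D$ is typical and within one move of a bad dataset is at most $4K^2\cdot32B^3/R$. As $144B^5/R<1$, some typical $D$ is neither bad nor one move from a bad dataset.

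At this $D$ and its neighbors, each $p_k(\bar\rho)/p_k(\rho)$ is within $\epsilon/2$ of 1. Thus $\langle p_k\rangle_D\le e^\epsilon p_k(\rho)$. Summing Eq. (8) over all $l$ in the setting of $k$ gives $\langle1/p_k\rangle_D\le e^\epsilon/p_k(\rho)$. Apply Jensen's inequality to both bounds. ∎

**Lemma 4.** *Let $\rho$ be a state with all $p_k(\rho)\ge1/B$, and put $z_k(\sigma)=\log[p_k(\sigma)/p_k(\rho)]$. If $R\epsilon\le\beta\le1/R$ and $\|D/N-p(\rho)\|\le\beta/R$, then*

$$
\big\langle e^{N\beta\|z\|}\big\rangle_D\le e^{B^5N\beta^2}\qquad\text{and}\qquad\langle\|z\|\rangle_D\le B^5\beta.
$$

*Proof.* Put $\tau=4B\beta$, which is at most $1/(2B)$. Fix a full-rank state $\sigma$, and let $\delta=p(\sigma)-p(\rho)$. If $\|\delta\|\le\tau$, then $\|z(\sigma)\|\le2B\tau$, and so $N\beta\|z(\sigma)\|\le N\tau^2$.

Otherwise, $\rho'=\rho+\tau(\sigma-\rho)/\|\delta\|$ is a state to which Lemma 3 applies. Let $D'$ be the dataset it provides, and put $t=D'-D$. Then $t$ differs from $N\tau\delta/\|\delta\|$ by at most $2BN\beta/R\le N\beta$ in $\ell_1$ norm. In particular $\|t\|_1\le2BN\tau$.

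Every term of $\delta\cdot z(\sigma)$ is nonnegative. For the index $k$ that maximizes $|z_k(\sigma)|$,

$$
|\delta_k|=p_k(\rho)\,|e^{z_k(\sigma)}-1|\ge\frac{\min(\|z(\sigma)\|,1)}{2B}\ge\frac{\|\delta\|}{2B}.
$$

It follows that

$$
t\cdot z(\sigma)\ge\Big(\frac{N\tau}{2B}-N\beta\Big)\|z(\sigma)\|=N\beta\|z(\sigma)\|.
$$

On the other hand, the posterior at $D'$ is the posterior at $D$ reweighted by $e^{t\cdot z}$. Jensen's inequality and Lemma 3 give

$$
\langle e^{t\cdot z}\rangle_D=\frac1{\langle e^{-t\cdot z}\rangle_{D'}}\le e^{t\cdot\langle z\rangle_{D'}}\le e^{\|t\|_1(2B\tau+\epsilon)}\le e^{6B^2N\tau^2}.
$$

As $\sigma$ varies, at most $(N+1)^K$ vectors $t$ arise. We have shown that $e^{N\beta\|z\|}\le e^{N\tau^2}+\sum_te^{t\cdot z}$ at every full-rank state. Hence

$$
\big\langle e^{N\beta\|z\|}\big\rangle_D\le(N+2)^B\,e^{96B^4N\beta^2}.
$$

The first condition in (7) implies $N\beta^2\ge N\epsilon^2\ge N^{1/105}$, so $\log(N+2)\le210N\beta^2$. This gives the first claim. The second follows by Jensen's inequality. ∎

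The states that reveal a clique may have exponentially small posterior weight. We amplify them with a Chebyshev polynomial $C_m$. Define

$$
\zeta=R^{-14},\qquad m=\lfloor NR^{-30}\rfloor,\qquad H=RN\eta^2,\qquad F=C_m(1+2T/\zeta)^2,
$$

and note that $H\ge R^6$ by (7).

**Lemma 5.** *Suppose $\|D/N-p(\psi)\|\le\epsilon$. If the graph has no $q$-clique, then $\langle F\rangle_D\le e^H$. If it has one, then $\langle F\rangle_D\ge e^{2H}$.*

*Proof.* The identities $C_m(\cos\phi)=\cos m\phi$ and $|C_m(\pm\cosh\phi)|=\cosh m\phi$ give three bounds:

- $|C_m(1+2x)|\le1$ for $-1\le x\le0$;
- $|C_m(1+2x)|\le(1+2\sqrt{|x|})^{2m}$ for all real $x$;
- $C_m(1+2x)\ge\frac12e^{m\sqrt{x_0}}$ whenever $x\ge x_0$ and $0\le x_0\le1$.

*No clique.* First consider states with $\|y\|\le\zeta/(2B)$. By Lemma 2(i)–(ii), they satisfy $-1\le T/\zeta\le\|y\|^2$. So $F\le e^{8m\|y\|}\le e^{N\eta\|y\|}$. By Lemma 4 with $\rho=\psi$ and $\beta=\eta$, these states contribute at most $e^{B^5N\eta^2}$ to $\langle F\rangle_D$.

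For the other states, put $u=B\|y\|/\zeta>1/2$ and $\beta=R^{-15}$. Lemma 2(i) gives $|T|/\zeta\le e^u$, so

$$
F\le(3e^{u/2})^{4m}\le e^{12mu}\le e^{N\beta\|y\|/2}\le e^{N\beta\|y\|}e^{-N\beta\zeta/(4B)}.
$$

Since $B^5\beta\le\zeta/(4B)$, Lemma 4 shows that these states contribute at most 1. The total is below $e^H$.

*A clique.* Let $\Omega$ be the set of states with $\|y-y(\rho_\eta)\|\le\eta^\kappa/B$. All $p_k(\rho_\eta)$ are at least $1/B$, so Lemma 3 gives a dataset $D'$ with $\|D'/N-p(\rho_\eta)\|\le\epsilon$. Apply Lemma 4 at $\rho_\eta$ with $\beta=R\epsilon$. By Markov's inequality, $\Omega$ has posterior probability at least $1/2$ given $D'$.

Now transfer this bound to $D$. The vector $t=D'-D$ has $\|t\|_1\le2BN\eta$. On $\Omega$ we have $\|y\|\le2B\eta$. Lemma 4 at $\psi$ gives $\langle\|y\|\rangle_D\le B^5R\epsilon\le\eta$. Using Jensen's inequality on the first factor below,

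$$
\langle1_\Omega\rangle_D=\langle e^{t\cdot y}\rangle_D\,\langle1_\Omega e^{-t\cdot y}\rangle_{D'}\ge\tfrac12e^{-6B^2N\eta^2}\ge\tfrac12e^{-H}.
$$

On $\Omega$, Lemma 2(iii) gives $T/\zeta\ge R^{-36}/B$, and therefore

$$
F\ge\tfrac14\exp\big(2mR^{-18}/\sqrt B\big)\ge\tfrac14e^{RH/\sqrt B}.
$$

Since $F\ge0$ everywhere, multiplying the last two bounds proves the claim. ∎

*Proof of Theorem 1.* We decide whether a graph has a $q$-clique, which is NP-complete. Small graphs can be handled directly. Apply Lemma 2 and take $R=B^7$. For all large enough $j$, the sample size $N=d^j$ satisfies $N\ge R/\epsilon^2$ and $d^aN^{-\alpha}\le\epsilon^2/R$. By rounding, compute a dataset $D$ with $\|D/N-p(\psi)\|\le\epsilon$.

Suppose first that we can evaluate a posterior mean $\bar\rho$ that satisfies (7). The function $F$ is a polynomial of degree $2m$ in the 22 quantities $e^{c_i\cdot y}=p^{c_i}/p(\psi)^{c_i}$. So in time $\mathrm{poly}(N)$ we can expand it as $F=\sum_tf_t\,p^t$. There are at most $(2m+1)^{22}$ terms, each $t$ is balanced with $\|t\|_1\le2mB$, and each $f_t$ is a rational number of $\mathrm{poly}(N)$ bits. Thus

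$$
\langle F\rangle_D=\sum_tf_t\,\frac{\mathcal Z(D+t)}{\mathcal Z(D)}. \tag{9}
$$

For each $t$, fix a sequence of at most $mB$ moves that add up to $t$. Starting from $D$, every count vector $D'$ on this path has $\|D'/N-p(\psi)\|\le\epsilon+BR^{-30}\le R^{-26}$, so all its counts are positive. Lemma 4 with $\beta=1/R$ gives $\langle\|y\|\rangle_{D'}\le1$. By Jensen's inequality, $p_k(\bar\rho(D'))\ge p_k(\psi)/e\ge1/(2B)$.

By Eq. (8), each ratio in Eq. (9) is therefore a product of at most $mB$ quotients of numbers in $[1/(2B),1]$, and each of these numbers is read off from a value of $\bar\rho$. So there is a precision $b=\mathrm{poly}(N)$, independent of the prior, such that values of $\bar\rho$ with error $2^{1-b}$ determine $\langle F\rangle_D$ to within 1. By Lemma 5, comparing the result with $4^{\lfloor H\rfloor}$ decides the clique problem.

Finally, let $\hat\rho$ be the given admissible estimator. Apply Lemma 1 with $\gamma\le2^{-b}$ so small that $\bar\rho$ satisfies (7). Any $2^{-b}$-approximation to $\hat\rho$ is a $2^{1-b}$-approximation to $\bar\rho$. The procedure above thus works with $\hat\rho$ as its oracle, and never needs to know the prior. ∎

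For Theorem 2 we randomize the base dataset, in the spirit of Lipton's average-case reduction for the permanent [12].

*Proof of Theorem 2.* Let $R$ be a fixed integer power of $d$ with $R\ge\max(B^7,d^a)$, and let $N=R^{56}$. Then $\epsilon=R^{-27}$ and $m=R^{26}$. Both conditions on $N$ in the previous proof hold.

Run the same reduction, but draw $D$ from $\Pr(D|\psi_n)$, which can be sampled in polynomial time with negligible error. The condition $\|D/N-p(\psi_n)\|\le\epsilon$ fails with probability at most $K/R^2$. The queries have the form $D+t'$, where $t'$ runs over a list of $\mathrm{poly}(N)$ shifts that does not depend on $D$.

When the condition holds, every count along every path is within $2N\epsilon$ of $Np_k(\psi_n)$. Each move then multiplies the probability of the dataset by at least $(1-B\epsilon)/(1+B\epsilon)\ge1-2B\epsilon$. Hence

$$
\frac{\Pr(D+t'|\psi_n)}{\Pr(D|\psi_n)}\ge1-2mB^2\epsilon=1-\frac{2B^2}R\ge\frac12.
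$$

So for each shift, the probability that the condition holds and the algorithm fails on $D+t'$ is at most $2\gamma$. Take $1/\gamma$ to be 20 times the number of queries. A union bound shows that the reduction is correct with probability at least $2/3$. ∎

**Examples:** We now give estimators that meet the hypotheses, and show that the main hypotheses are needed.

First, any estimator whose log-likelihood is always within $g_0=\mathrm{poly}(d)$ of the maximum is accurate with $\alpha=1$. To see this, let $f=D/N$ and let KL denote the Kullback–Leibler divergence, summed over settings. Then $\mathrm{KL}(f\,\|\,p(\hat\rho))\le\mathrm{KL}(f\,\|\,p(\rho))+g_0/N$. Comparison with the $\chi^2$ divergence shows that $\mathrm{KL}(f\,\|\,p(\rho))$ has mean at most $K/N$. By Pinsker's inequality, $\|p(\hat\rho)-p(\rho)\|^2$ has mean at most $(2K+g_0)/N$, and Eq. (1) follows.

This covers MLE, and also hedged MLE with a fixed hedging strength, for which $g_0=O(d)$ [13]. When every outcome occurs, both maximize a strongly concave function over the state space, and standard convex programming [14] evaluates them efficiently. Theorem 1 applies equally to any efficient modification of them that keeps polynomial sample complexity.

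*Accuracy is needed.* The constant estimator $I/d$ is efficient. It is also admissible, since it is the only estimator with zero risk at $I/d$.

*High precision is needed.* Consider the posterior mean for the flat prior on the state space. It is the unique Bayes estimator for that prior, so it is admissible. A log-concave density on $\mathbb R^k$ is at least $e^{-k}$ times its maximum at its own mean [15]. So this estimator is accurate, with $g_0=d^2$, and our theorems apply to it. Yet log-concave sampling [16] approximates it to within $\gamma$, with high probability, in time $\mathrm{poly}(d,N,1/\gamma)$. Theorem 1 therefore cannot be extended to inverse-polynomial precision unless NP ⊆ BPP.

*Positivity is needed.* Keep the same experiments, but let the Pauli expectations range independently over $[-1,1]$. The posterior mean for the flat prior is then Laplace's rule,

$$
\hat r_P=\frac{D_{P,+}-D_{P,-}}{D_{P,+}+D_{P,-}+2}.
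$$

It is admissible for squared error and accurate, for the same reasons as before, and it is trivial to compute.

**Discussion:** Reporting pure states is one cause of inadmissibility in tomography [1]. If P ≠ NP, then for accurate Pauli tomography, being computable to high precision in polynomial time is another. Hedging can lower the risk of MLE, but no efficient refinement that stays accurate reaches admissibility in all dimensions. Inadmissibility alone therefore gives no reason to prefer another efficient, accurate estimator to MLE.

The polynomials in our reduction have very large degree, and we have not tried to reduce it. The theorems also do not say that the risk given up by an efficient estimator is large. They concern exact admissibility, which is the notion studied in [1].

Two extensions remain open. One is to infidelity and trace distance, where the Bayes estimator is not a posterior mean and Eq. (8) is unavailable. The other is to different measurements, including local Pauli bases with every qubit's outcome recorded. The Pauli structure was essential only in Lemma 2. We do not know whether any single-copy measurement scheme allows an estimator that is accurate, admissible and efficient at once.
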